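# Feature Selection for Model-based Reinforcement Learning: The Exponent Counts Changes, Not Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns a factored transition model must find out which of the $n$ state variables each transition depends on. Methods with guarantees for arbitrary transition tables search over parent sets, so the number of parents enters the exponent of $n$. We show that the exponent can be reduced to the number of *changes*. Suppose that each variable interacts with boundedly many others, that the odds of its action effects vary by a bounded factor, and that about $c$ variables in a neighborhood change per step. We learn the parents and the tables from a single trajectory in time $n^{O(1+c)}$, up to a factor independent of $n$. The result holds for every $c$. It needs no parametric form, reversibility, restarts or minimum edge strength. The exponent is optimal up to a constant factor if learning sparse noisy parities is hard.

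## 1. Introduction

In model-based reinforcement learning (RL), a dynamic Bayesian network (DBN) describes a large world with a few small tables. The expensive part is finding the variables that index each table. General algorithms examine every candidate parent set. A table can encode a noisy parity of its parents, so this search appears unavoidable in the worst case.

Nguyen et al. (2013) attacked the cost with two ideas. They predicted the effects of actions rather than next states, and they restricted the effect distributions to linear logistic models. They identified the restriction as the price of speed, and left vector-valued effects open. We show that the first idea gives a computational gain without the second. For vector-valued effects with arbitrary nonlinear logits of bounded range, the exponent of $n$ is governed by how many neighboring variables change in one step. For example, if neighborhoods have $k$ variables, each changing with probability about $k^{-1/2}$, the exponent falls from order $k$ to order $\sqrt{k}$.

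Section 2 defines the model, presents the algorithm and its guarantee (Theorem 2), and derives a near-optimal policy. Section 3 discusses earlier work, and Section 4 shows that the exponent is tight. Complete proofs of the two main theorems are in the supplementary materials.

## 2. Method

We consider a Markov decision process (MDP) with states $x\in\mathbb Z_K^n$, a finite action set $\mathcal A$, a known reward in $[0,1]$, and discount factor $\gamma$. Each action has its own unknown DBN. Until Section 2.3 we fix one action and omit it from the notation.

### 2.1. Factored MDPs with vector-valued effects

The *effect* at time $t$ is $E(t)=X(t+1)-X(t)\in\mathbb Z_K^n$. Given $X(t)=x$, its coordinates are independent, and $E_i(t)$ has law $P_i(\cdot\mid x)$. Any DBN without within-slice edges has this form. Define the logits

$$f_i(e,x)=\log\frac{P_i(e\mid x)}{P_i(0\mid x)}.$$

The *parents* of $i$ are the other variables on which $P_i$ depends. The *strength* of a parent is the largest total variation change in $P_i$ caused by altering that parent alone. The *family* of $i$ consists of $i$ and its parents.

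Two variables are adjacent if they belong to a common family, and distances refer to this graph. Let $N(i)$ and $N^2(i)$ be the sets of variables within distance one and two of $i$, including $i$.

We assume that there are unknown scales $q_i$ and known constants $k$, $c$, $B\ge1$ and $q\in(0,1]$ such that, for all $i$ and $x$:

- **(A1)** $|N(i)|\le k$.
- **(A2)** $\sum_{e\ne0}\exp f_i(e,x)\le q_i$, and $\exp f_i(e,x)\ge q_i/B$ for every $e\neq0$.
- **(A3)** $q_i\ge q$, and $\sum_{j\in N(i)}q_j\le c$.

Thus $c$ bounds the expected number of changes per step in a neighborhood. If no variable changes with probability above $1/2$, the sum in (A3) is at most $2B$ times that expectation. Note that (A2) implies $K\le B+1$.

A *burst* is a run of $L$ consecutive steps in which the agent repeats the action. Between bursts anything may happen: the agent may follow any policy, and the environment may or may not be reset. An $\epsilon$-greedy agent that repeats each exploratory action $L$ times collects such data.

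We use the following constants:

$$\ell=\lceil144B\rceil,\quad p=\frac{q}{B(1+c)},\quad b=\Big\lceil\log_2\frac{c}{qp^k}\Big\rceil,\quad L=b\ell+13,$$

$$m=\big\lceil28+16\log_2B+1.5(273+\ell)c\big\rceil,\qquad \sqrt\kappa=\frac{q^{12}p^k}{3000\,k^3K^44^kB^{12}e^{56c}}.$$

Every value of every $E_i(t)$ has conditional probability at least $p$. The number $m=O(1+Bc+\log B)$ does not depend on $k$ or $q$.

### 2.2. Feature selection from action effects

We fix a variable $y$ and look for its parents. Its next effect may be independent of every small set of other variables, so we construct different regression targets.

#### 2.2.1. Loop contrasts

A *window* is a run of 12 steps that begins at one of the offsets $1,1+\ell,\dots,1+b\ell$ of a burst. Let $\omega_S$ denote the effects of the variables in $S$ during the window. A variable is *quiet* if all its effects in the window are zero, and *active* otherwise. Let $Q_S$ indicate that every variable in $S$ is quiet.

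A *loop* is a nonzero triple $\alpha\in\mathbb Z_K^3$ with sum zero. It has $|\alpha|\in\{2,3\}$ nonzero entries. Split the window into four blocks of three steps. Score a pair of blocks as $+1$ if it reads $(\alpha,0)$, as $-1$ if it reads $(0,\alpha)$, and as $0$ otherwise. The *contrast* $H^i_\alpha$ is the score of the first two blocks of $\omega_i$ times the score of the last two.

For a set $A'\ni y$ and a loop $\alpha$, our two targets are

$$F=H^y_\alpha\,Q_{A'\setminus\{y\}},\qquad F_0=Q_{A'}.\tag{1}$$

For a target $\xi$, define

$$\Phi_\xi(U)=\mathbb E\big[\mathbb E[\xi\mid\omega_U]^2\big].$$

The *gain* of $J$ given $U$ is $\Phi_\xi(U\cup J)-\Phi_\xi(U)$. It is the decrease in least-squares error when $\omega_J$ is added to the predictors.

We also need a measure of interaction. Let $Z(x)=\sum_i\log\sum_e\exp f_i(e,x)$. For $v\ne y$, write $x[\sigma,\tau]$ for $x$ with $\sigma$ added to coordinate $y$ and $\tau$ added to coordinate $v$. Set

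$$\begin{aligned}
a_1(e,\sigma,\tau)&=f_y(e,x[\sigma,\tau])-f_y(e,x[\sigma,0]),\\
a_2(e,\sigma,\tau)&=f_v(e,x[\sigma,\tau])-f_v(e,x[0,\tau]),\\
a_3(\sigma,\tau)&=Z(x[\sigma,\tau])-Z(x[\sigma,0])-Z(x[0,\tau])+Z(x).
\end{aligned}$$

Let $I_v(x)$ be the largest square of any of these numbers. Only families containing $y$ contribute, so $I_v(x)$ depends only on the coordinates in $N(y)$.

For a set $A\ni y$ of variables already selected, the remaining interaction is

$$\rho(A)=\max_{v\in N(y)\setminus A}\ \max_x I_v(x),$$

with $\rho(A)=0$ if $N(y)\subseteq A$. A set is *far* if all its members are at distance at least 25 from $y$.

**Theorem 1 (Detection)** *Let a burst start from any distribution. Let $y\in A\subseteq N^2(y)$ and $\rho=\rho(A)>0$. There are an offset, a loop $\alpha$, and a set $A'$ with $A\cap N(y)\subseteq A'\subseteq A$ for which the following holds. Given any far set $U$, some $J\subseteq N^2(y)\setminus A$ with $|J|\le m+1$ has gain at least $\kappa\rho^2$ for $F$, or gain at least $\kappa$ for $F_0$.*

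**[Proof Sketch]** When all other neighbors of $y$ and $v$ are quiet, the product of their contrasts has a mean that is a square, so nothing cancels. Checking this event directly would require knowing the neighbors. We instead expand its indicator by inclusion–exclusion and stop at order $m$.

The signal may be exponentially small in $k$, so an absolute bound on the truncation error is not enough. We show that the error is proportional to the remaining interaction itself, averaged at a slightly later time. At some offset this average does not grow much, and a term of low order must then carry the signal.

#### 2.2.2. Forward selection with small blocks

Many distant variables may also predict the targets, through correlations in the start state. Algorithm 1 handles them by repeating forward selection on unused variables. By Theorem 1, a run that selects only far variables keeps making progress. Bounded targets do not allow this to continue.

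Below, $\hat\Phi$ is $\Phi$ computed under the empirical distribution of the bursts, and $s=\lfloor2((324k^2)^2+1)/\kappa\rfloor+1$.

**Algorithm 1** Screen$(A)$

1. For every offset, every loop $\alpha$, and every $A'$ with $y\in A'\subseteq A$:
   - Form the targets (1) and set $M\leftarrow\emptyset$.
   - Repeat $k^{24}+1$ times:
     - Set $U\leftarrow\emptyset$.
     - Repeat $s$ times: among the sets $J$ disjoint from $A\cup M$ with $|J|\le m+1$, let $J_1$ maximize $\hat\Phi_F(U\cup J)$ and let $J_0$ maximize $\hat\Phi_{F_0}(U\cup J)$. Set $U\leftarrow U\cup J_0\cup J_1$.
     - Set $M\leftarrow M\cup U$.
2. Return the union of all the sets $M$.

The output has size bounded independently of $n$, so we can branch on its elements.

**Algorithm 2** Learning the effect model of $y$ to accuracy $\varepsilon$

1. Set $\eta=\varepsilon/(5k^2)$ and $\mathcal T\leftarrow\{\{y\}\}$.
2. Repeat $k^2$ times: $\mathcal T\leftarrow\mathcal T\cup\{A\cup\{v\}:A\in\mathcal T,\ v\in\mathrm{Screen}(A)\}$.
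3. Let $\Pi$ be the union of the sets in $\mathcal T$. Let $\hat P$ be the empirical law of $E_y(1)$ given $X_\Pi(1)$.
4. Keep $v\in\Pi\setminus\{y\}$ if altering it can change $\hat P$ by more than $2k\eta$ in total variation.
5. Return the kept variables and the table $\hat P$, with all coordinates other than these and $y$ fixed to zero.

**Theorem 2 (Structure Learning)** *Assume (A1)–(A3). There is a constant $C=C(k,c,B,q)$ such that the following holds for all $\varepsilon,\delta\in(0,1/2)$. Run Algorithm 2 for every $y$ on $\lceil C\varepsilon^{-4}\log(n/\delta)\rceil$ bursts, whose start states may depend arbitrarily on the past. With probability at least $1-\delta$:*

1. *every returned variable is a true parent;*
2. *every parent of strength greater than $\varepsilon$ is returned;*
3. *every returned table is within $\varepsilon$ of the true effect law in total variation, at every state.*

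*Up to a factor that depends only on $(k,c,B,q)$, the total running time is*

$$\varepsilon^{-4}\log(n/\delta)\;n^{m+2}.$$

*For fixed $B$, the exponent of $n$ is $O(1+c)$.*

**[Proof Sketch]** As long as $\rho(A)\ge\eta^2$, Screen$(A)$ contains a new member of $N^2(y)$. One branch therefore reaches a set that holds every parent of noticeable strength. The rest is estimation of a table of bounded size.

### 2.3. Model-based RL with feature selection

The agent collects bursts for each action, learns the tables, and calls a planner once. As in earlier work on unknown structure, the planner's cost is counted separately.

**Theorem 3 (Near-Optimal Policy)** *Suppose that every action satisfies (A1)–(A3). Up to a factor that depends only on $(k,c,B,q)$, a single trajectory of*

$$\frac{|\mathcal A|\,n^4}{\varepsilon^4(1-\gamma)^8}\,\log\frac{n|\mathcal A|}{\delta}$$

*steps suffices to learn a factored model with the following property. With probability at least $1-\delta$, every $\varepsilon/2$-optimal policy of the model is $\varepsilon$-optimal in the true MDP. Up to a factor of the same kind, learning takes $n^{m+2}$ operations per collected step.*

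**[Proof]** Apply Theorem 2 to each action with accuracy $\varepsilon_1=\varepsilon(1-\gamma)^2/(4n)$ and failure probability $\delta/|\mathcal A|$. The true and learned transition laws are product distributions, so they differ by at most $n\varepsilon_1$ in total variation. Subtracting their Bellman equations, as in the simulation lemma (Kearns & Singh, 2002), gives

$$\|V^\pi-\hat V^\pi\|_\infty\le \frac{n\varepsilon_1}{(1-\gamma)^2}=\frac\varepsilon4$$

for every policy $\pi$. Apply this to the planned policy and to an optimal one. ∎

## 3. Related work

Strehl et al. (2007), Diuk et al. (2009), Chakraborty and Stone (2011), and Rosenberg and Mansour (2021) give guarantees for factored MDPs with unknown structure. All of them enumerate candidate parent sets. Several also solve hard exploration problems, which (A2) removes. Our subject is the enumeration, whose cost remains even when exploration is easy.

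Degris et al. (2006) and Hallak et al. (2015) select parents greedily. The guarantees of the latter rely on assumptions that make individual parents informative. Leffler et al. (2007) and Nguyen et al. (2013) predict relative changes, using given state types or linear logits. We allow arbitrary dependence on the parents within (A2), including parities.

Temporal correlations are known to help in learning functions of few variables (Bshouty et al., 2005; Cornacchia et al., 2026). In those studies the inputs follow a known random walk that does not react to the labels. In a DBN the input process is unknown, and the predicted variable can influence its own parents.

The closest work learns graphical models from reversible single-site dynamics. Bresler et al. (2018) introduced tests on short time windows. Gaitonde et al. (2025a) used such tests to bypass the parity barrier for higher-order fields when all update attempts are observed. Gaitonde et al. (2025b) learned Ising models from the changes alone, and our loop contrasts adapt their idea of comparing short cycles of flips. These methods shorten the window until interference from other variables is negligible. Discrete time does not permit this, and for large $c$ almost every window contains interference. Theorem 1 addresses that difficulty.

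Greedy selection with a bounded potential follows Bresler (2015) and Hamilton et al. (2017). Truncated inclusion–exclusion is classical; see Linial and Nisan (1990). The new step is to bound the truncation error relative to the interaction that remains to be found.

## 4. A hard domain

The standard embedding of parities shows that the exponent must grow linearly with $c$. In the *$d$-sparse noisy parity* problem, an example is a uniform bit vector. Its label is the parity of $d$ hidden coordinates, flipped with probability $1/4$. Recovering the coordinates is conjectured to require time $n^{\Omega(d)}$; see Valiant (2015) for algorithms.

**Theorem 4 (Lower Bound)** *Let $k\ge c\ge2$, $K=2$, $B=3$ and $q=1$. Suppose that an algorithm achieves conclusions 1 and 2 of Theorem 2 from a single trajectory, with $\varepsilon=1/10$ and $\delta=1/3$, in time $O(n^\mu)$. Then $(\lfloor c\rfloor-1)$-sparse noisy parity can be solved in time $O(n^{\mu+1})$. Under the conjecture, $\mu=\Omega(c)$.*

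**[Proof]** Use successive examples as the successive values of $n-1$ variables. Change the last variable $y$ with probability $1/2$ if the current label is one, and $1/4$ otherwise. Given the state, $y$ then changes with probability $7/16$ or $5/16$, according to the parity. Every other variable changes independently with probability $1/2$.

Assumptions (A1)–(A3) hold with all $q_i=1$. The parents of $y$ are the hidden coordinates, and each has strength $1/8>\varepsilon$. The algorithm therefore returns exactly these coordinates. Simulating a step costs $O(n)$. ∎

## 5. Conclusions

For effects whose odds vary by a fixed factor, the exponent of structure learning is at most proportional to one plus the number of local changes per step. Under the sparse parity conjecture this is the right order. Modeling action effects thus reduces the search over features even when the tables have no parametric form.

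The result concerns the dependence on $n$ and is not a practical algorithm. The constants in $m$ are large, and $C$ is doubly exponential in a polynomial of $k$, $c$, $\log B$ and $\log(1/q)$. Assumption (A2) excludes deterministic effects. Neighborhoods also include children and their other parents, so ordinary enumeration can be faster when neighborhoods are much larger than parent sets. Whether it suffices to count changes among the parents alone remains open.

## References

Bresler, G. Efficiently learning Ising models on arbitrary graphs. In *STOC*, 2015.

Bresler, G., Gamarnik, D., and Shah, D. Learning graphical models from the Glauber dynamics. *IEEE Transactions on Information Theory*, 2018.

Bshouty, N., Mossel, E., O'Donnell, R., and Servedio, R. Learning DNF from random walks. *Journal of Computer and System Sciences*, 2005.

Chakraborty, D. and Stone, P. Structure learning in ergodic factored MDPs without knowledge of the transition function's in-degree. In *ICML*, 2011.

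Cornacchia, E., Mikulincer, D., and Mossel, E. The benefits of temporal correlations: SGD learns k-juntas from random walks efficiently. arXiv:2605.10237, 2026.

Degris, T., Sigaud, O., and Wuillemin, P.-H. Learning the structure of factored Markov decision processes in reinforcement learning problems. In *ICML*, 2006.

Diuk, C., Li, L., and Leffler, B. The adaptive k-meteorologists problem and its application to structure learning and feature selection in reinforcement learning. In *ICML*, 2009.

Gaitonde, J., Moitra, A., and Mossel, E. Bypassing the noisy parity barrier: Learning higher-order Markov random fields from dynamics. In *STOC*, 2025a.

Gaitonde, J., Moitra, A., and Mossel, E. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173, 2025b.

Hallak, A., Schnitzler, F., Mann, T., and Mannor, S. Off-policy model-based learning under unknown factored dynamics. In *ICML*, 2015.

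Hamilton, L., Koehler, F., and Moitra, A. Information theoretic properties of Markov random fields, and their algorithmic applications. In *NeurIPS*, 2017.

Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

Leffler, B., Littman, M., and Edmunds, T. Efficient reinforcement learning with relocatable action models. In *AAAI*, 2007.

Linial, N. and Nisan, N. Approximate inclusion-exclusion. *Combinatorica*, 1990.

Nguyen, T. T., Li, Z., Silander, T., and Leong, T.-Y. Online feature selection for model-based reinforcement learning. In *ICML*, 2013.

Rosenberg, A. and Mansour, Y. Oracle-efficient regret minimization in factored MDPs with unknown structure. In *NeurIPS*, 2021.

Strehl, A., Diuk, C., and Littman, M. Efficient structure learning in factored-state MDPs. In *AAAI*, 2007.

Valiant, G. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 2015.

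## Supplementary materials

### A. Preliminaries

Write $\mathbb P_x$ and $\mathbb E_x$ for the process started at $x$, with the window beginning immediately. Let $q_S=\prod_{i\in S}q_i$. We use three facts.

**Path probabilities.** A path with states $x(t)$ and effects $e(t)$ has log-probability

$$\sum_t\Big(\sum_i f_i(e_i(t),x(t))-Z(x(t))\Big).\tag{2}$$

**Prescribed changes.** Given the past, variables change independently with probabilities at most $q_i$. A contrast is nonzero on four effect sequences, and an active variable changes in at least one of 12 steps. Successive conditioning and a union bound give, for $T$ disjoint from $\{y,v\}$,

$$\mathbb P_x\big(H^y_\alpha\ne0,\ H^v_\beta\ne0,\ \text{all of }T\text{ active}\big)\le 4q_y^{2|\alpha|}\cdot4q_v^{2|\beta|}\cdot12^{|T|}q_T.\tag{3}$$

The bound remains valid if the condition on $y$ or $v$ is omitted together with its factor.

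**Far sets.** If $U$ is far, then $\omega_U$ and $\omega_{N^2(y)}$ are independent given the state at the beginning of the window.

To see this, generate each effect from the current state of its family and an independent seed. By induction on time, $\omega_i$ depends only on the initial state and on seeds within distance 11 of $i$. Hence $\omega_{N^2(y)}$ uses seeds within distance 13 of $y$, while $\omega_U$ uses seeds at distance at least 14.

### B. Three lemmas

For $v\in N(y)\setminus\{y\}$ and loops $\alpha,\beta$, let

$$\Omega_v=N(y)\cup N(v),\qquad \lambda_{v\alpha\beta}=q_y^{-2|\alpha|}q_v^{1-2|\beta|}.$$

Then $\lambda_{v\alpha\beta}\le q^{-11}$ and $\sum_{i\in\Omega_v}q_i\le2c$. Consequently $\mathbb E_xQ_{\Omega_v}\ge e^{-24c}$.

**Lemma 1 (Quiet Windows)** *Let $Q=Q_{\Omega_v\setminus\{y,v\}}$. For every $x$ and $\beta$ we have $\mathbb E_x[Q_{\{y\}}H^v_\beta Q]=0$. Moreover,*

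$$\sum_{\alpha,\beta}\lambda_{v\alpha\beta}\,\mathbb E_x[H^y_\alpha H^v_\beta Q]\ \ge\ \tfrac14B^{-12}e^{-32c}\,q_vI_v(x).$$

**[Proof]** Let $\alpha$ and $\beta$ be loops or zero. Let $\sigma_t,\tau_t$ be their cumulative displacements before step $t\in\{0,1,2\}$, so $\sigma_0=\tau_0=0$. Define

$$\log r(\alpha,\beta)=\sum_{t=0}^2\Big(f_y(\alpha_t,x[\sigma_t,\tau_t])+f_v(\beta_t,x[\sigma_t,\tau_t])-Z(x[\sigma_t,\tau_t])+Z(x)\Big).$$

Every family that meets $\{y,v\}$ lies in $\Omega_v$. Start with any path on which $\Omega_v$ is quiet. By (2), inserting $\alpha$ for $y$ and $\beta$ for $v$ in a block multiplies its probability by $r(\alpha,\beta)$. This holds whatever happens outside $\Omega_v$, and the factors for different blocks multiply.

For the first claim, each half of the window contributes $r(0,\beta)-r(0,\beta)=0$. For the second, summing over the signed patterns gives

$$\mathbb E_x[H^y_\alpha H^v_\beta Q]=4\,\mathbb E_x[Q_{\Omega_v}]\,\big(r(\alpha,\beta)-r(\alpha,0)r(0,\beta)\big)^2.$$

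Altering one coordinate changes $Z$ by at most $c$. Both terms inside the square are therefore at least $B^{-6}e^{-4c}q_y^{|\alpha|}q_v^{|\beta|}$. Put

$$\Delta(\alpha,\beta)=\log\frac{r(\alpha,\beta)}{r(\alpha,0)r(0,\beta)}.$$

Since $|u-u'|\ge\min(u,u')\,|\log(u/u')|$ for positive $u,u'$,

$$\lambda_{v\alpha\beta}\,\mathbb E_x[H^y_\alpha H^v_\beta Q]\ge4B^{-12}e^{-32c}q_v\,\Delta(\alpha,\beta)^2.$$

It remains to show that $I_v(x)\le16\max\Delta^2$. Note that $\Delta=0$ if either argument is zero. Let

$$d(\sigma,\sigma';\tau,\tau')=a_1(\sigma'-\sigma,\sigma,\tau)+a_2(\tau'-\tau,\sigma,\tau)-a_3(\sigma,\tau).$$

Expanding the definition of $r$ gives

$$\Delta(\alpha,\beta)=d(\sigma_1,\sigma_2;\tau_1,\tau_2)+d(\sigma_2,0;\tau_2,0).$$

The four displacements can be chosen freely. Taking $\sigma_2=\tau_2=0$ shows that each $d(\sigma,0;\tau,0)$ is a value of $\Delta$. Hence every value of $d$ is a difference of two values of $\Delta$.

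Because $f_i(0,\cdot)=0$, we have

$$a_3(\sigma,\tau)=-d(\sigma,\sigma;\tau,\tau),\qquad a_1(e,\sigma,\tau)=d(\sigma,\sigma+e;\tau,\tau)+a_3(\sigma,\tau),$$

and symmetrically for $a_2$. Each is a signed sum of at most four values of $\Delta$. ∎

For $R\subseteq N(y)\setminus\{y\}$, define

$$\Gamma(x,R)=\max\{I_i(x+u):\ i\in R,\ \operatorname{supp}u\subseteq R\setminus\{i\}\},\qquad\Gamma(x,\emptyset)=0.$$

**Lemma 2 (Arbitrary Windows)** *Condition on the initial state $x$ and on the effects $\omega_{-y}$ of all other variables. Let $R$ be the set of active variables in $N(y)\setminus\{y\}$. Then*

$$\big|\mathbb E_x[H^y_\alpha\mid\omega_{-y}]\big|\le324\,|R|^2\,\Gamma(x,R)\ \mathbb P_x(H^y_\alpha\ne0\mid\omega_{-y}).$$

**[Proof]** Let $z(t)$ be the path on which $y$ is quiet. Inserting $\alpha$ in block $j$ changes the states in that block to $z'(t)$, and multiplies the path probability by $e^{\psi_j}$. By (2), $\psi_j$ is the sum over the three steps of the block of

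$$f_y(\alpha_t,z'(t))+\sum_{i\ne y}\big[f_i(E_i(t),z'(t))-f_i(E_i(t),z(t))\big]-\big[Z(z'(t))-Z(z(t))\big].\tag{4}$$

Insertions in different blocks multiply. Hence

$$\frac{|\mathbb E_x[H^y_\alpha\mid\omega_{-y}]|}{\mathbb P_x(H^y_\alpha\ne0\mid\omega_{-y})}=\frac{|e^{\psi_1}-e^{\psi_2}|}{e^{\psi_1}+e^{\psi_2}}\cdot\frac{|e^{\psi_3}-e^{\psi_4}|}{e^{\psi_3}+e^{\psi_4}}\le|\psi_1-\psi_2|\,|\psi_3-\psi_4|.$$

Expression (4) depends only on variables in $N(y)$. Let $\psi^\circ$ be the common value of the $\psi_j$ when $R=\emptyset$.

Move the variables of $R$ from their values in $x$ to their values in $z(t)$, one at a time. Each move changes the first part of (4) by a value of $a_1$, and the last part by a value of $a_3$. In the middle part, only $i\in R$ can contribute, and each contribution is a value of $a_2$. All these values are at most $\sqrt{\Gamma(x,R)}$ in absolute value.

There are three parts and three steps, so $|\psi_j-\psi^\circ|\le9|R|\sqrt{\Gamma(x,R)}$. The claim follows. ∎

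Lemma 2 involves interactions at shifted states. The next lemma bounds their average by an average at a later time.

**Lemma 3 (Shifts and Waiting)** *If $g\ge0$ depends only on $N(y)$, then*

$$\sum_{u:\ \operatorname{supp}u\subseteq N(y)}144^{|\operatorname{supp}u|}\,q_{\operatorname{supp}u}\ g(x+u)\ \le\ e^{\ell c}\,\mathbb E_x\,g(X(\ell)).$$

**[Proof]** Let $S=\operatorname{supp}u$. Consider the effect patterns on $N(y)$ over $\ell$ steps in which each $i\in S$ changes exactly once, by $u_i$, and nothing else changes. There are $\ell^{|S|}$ such patterns. By (A2), (A3) and successive conditioning, each has probability at least $e^{-\ell c}B^{-|S|}q_S$.

Each pattern ends at a state that agrees with $x+u$ on $N(y)$. These events are disjoint for different $u$, and $\ell/B\ge144$. ∎

### C. Proof of Theorem 1

**Choosing the offset.** Let

$$D(x)=\sum_{v\in N(y)\setminus A}q_vI_v(x).$$

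Think of the action as being repeated indefinitely. At every time $t\ge1$, each configuration of $N(y)$ has probability at least $p^k$. Therefore

$$qp^k\rho\le\mathbb E D(X(t))\le c\rho.$$

This expectation cannot more than double $b+1$ times in a row. So some offset $t_0\in\{1,1+\ell,\dots,1+b\ell\}$ satisfies

$$\mathbb ED(X(t_0+\ell))\le2\,\mathbb ED(X(t_0)).$$

Fix this offset, and write $X=X(t_0)$ and $\bar D=\mathbb ED(X)$.

All truncation errors will be bounded in terms of

$$\Lambda(x)=\sum_{R\subseteq N(y)\setminus A}144^{|R|}q_R\,\Gamma(x,R).$$

Bound the maximum in $\Gamma$ by a sum over $(i,u)$. Then sum first over the sets $R\supseteq\operatorname{supp}u\cup\{i\}$, using $\prod_{j\in N(y)}(1+144q_j)\le e^{144c}$. This gives

$$\Lambda(x)\le144\,e^{144c}\sum_{u:\ \operatorname{supp}u\subseteq N(y)}144^{|\operatorname{supp}u|}q_{\operatorname{supp}u}\,D(x+u).$$

By Lemma 3 and the choice of offset,

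$$\mathbb E\Lambda(X)\le288\,e^{(144+\ell)c}\,\bar D.\tag{5}$$

**Splitting the signal.** Suppose that the theorem fails. For each $v\in N(y)\setminus A$ and each loop $\alpha$, take $A'=A\cap\Omega_v$ in (1). There is then a far set $U=U(v,\alpha)$ given which every $J\subseteq N^2(y)\setminus A$ with $|J|\le m+1$ has gain below $\kappa\rho^2$ for $F$ and below $\kappa$ for $F_0$.

Define

$$\varphi=\frac{\mathbb E[F\mid\omega_U]}{\mathbb E[F_0\mid\omega_U]}.$$

Since $U$ is far, the denominator is at least $e^{-24c}$. When $A'\setminus\{y\}$ is quiet, the set $R$ in Lemma 2 lies in $N(y)\setminus A$. Hence

$$|\mathbb E[F\mid\omega_U]|\le324k^2\rho.\tag{6}$$

Bound (6) holds for every $U\not\ni y$ and every $A'\supseteq A\cap N(y)$.

Fix a loop $\beta$. Let $Y=\Omega_v\setminus(A\cup\{v\})$, and let $T$ be the random set of active variables in $Y$. By inclusion–exclusion,

$$G:=H^v_\beta Q_Y=H^v_\beta\sum_{S\subseteq Y}(-1)^{|S|}\mathbf 1\{S\subseteq T\}.$$

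Let $G_{\rm lo}$ collect the terms with $|S|\le m$, and let $G_{\rm hi}$ collect the rest. Since $\sum_{S\subseteq T}2^{|S|}=3^{|T|}$,

$$|G_{\rm hi}|\le2^{-m}3^{|T|}\,\mathbf 1\{H^v_\beta\ne0\}.\tag{7}$$

Lemma 1 gives $\mathbb E[F_0G\mid X]=0$. Given $X$, the variable $\varphi$ is independent of $F_0G$. Thus $\mathbb E[\varphi F_0G]=0$, and

$$\mathbb E[FG]=\mathbb E[(F-\varphi F_0)G_{\rm lo}]+\mathbb E[FG_{\rm hi}]-\mathbb E[\varphi F_0G_{\rm hi}].\tag{8}$$

Multiply (8) by $\lambda_{v\alpha\beta}$ and sum over $v\in N(y)\setminus A$ and over the fewer than $K^4$ pairs of loops. Put $\Theta=B^{-12}e^{-32c}\bar D>0$. By Lemma 1, the left side sums to at least $\Theta/4$. We now bound the three terms on the right.

**The first term.** By the definition of $\varphi$,

$$F-\varphi F_0=(F-\mathbb E[F\mid\omega_U])-\varphi\,(F_0-\mathbb E[F_0\mid\omega_U]).$$

Each term of $G_{\rm lo}$ is a function of $\omega_J$ bounded by one, where $J=S\cup\{v\}$. For any target $\xi$, the gain of $J$ equals

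$$\big\|\mathbb E[\xi\mid\omega_{U\cup J}]-\mathbb E[\xi\mid\omega_U]\big\|_2^2.$$

By Cauchy–Schwarz and (6), each term therefore contributes at most

$$\rho\sqrt\kappa+324k^2e^{24c}\rho\sqrt\kappa\le325k^2e^{24c}\rho\sqrt\kappa.$$

There are at most $4^k$ sets $S$. Using the definition of $\kappa$ and $\bar D\ge qp^k\rho$, the weighted total is at most

$$kK^44^kq^{-11}\cdot325k^2e^{24c}\rho\sqrt\kappa\ \le\ \tfrac{325}{3000}\,\Theta\ <\ \Theta/8.\tag{9}$$

**The second term.** When $A'\setminus\{y\}$ is quiet and $H^v_\beta\ne0$, the set in Lemma 2 is $R=\{v\}\cup(T\cap N(y))$. Lemma 2, (3) and (7) give

$$\lambda_{v\alpha\beta}\,|\mathbb E_x[FG_{\rm hi}]|\le5184\cdot2^{-m}q_v\sum_{T\subseteq Y}36^{|T|}q_T\,|R|^2\,\Gamma(x,R).$$

Summing over the part of $T$ outside $N(y)$ costs a factor of at most $e^{36c}$. The right side is therefore at most

$$144\cdot2^{-m}e^{36c}\sum_{R:\ v\in R\subseteq N(y)\setminus A}36^{|R|}q_R\,|R|^2\,\Gamma(x,R).$$

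Now sum over $v$. Each $R$ appears $|R|$ times, and $|R|^3\le4^{|R|}$. For each pair of loops, the total is at most

$$144\cdot2^{-m}e^{36c}\,\mathbb E\Lambda(X).\tag{10}$$

**The third term.** Lemma 2 and (3) give

$$|\mathbb E_xF|\le1296\,q_y^{2|\alpha|}\sum_{R\subseteq N(y)\setminus A}12^{|R|}q_R|R|^2\,\Gamma(x,R)\le1296\,q_y^{2|\alpha|}\Lambda(x).$$

Since $U$ is far, $\mathbb E[F\mid\omega_U]=\mathbb E[\mathbb E[F\mid X]\mid\omega_U]$. Hence

$$\mathbb E|\varphi|\le1296\,e^{24c}q_y^{2|\alpha|}\,\mathbb E\Lambda(X).$$

By (3) and (7), $\mathbb E_x|G_{\rm hi}|\le4\cdot2^{-m}q_v^{2|\beta|}e^{72c}$ for every $x$. Conditional independence given $X$ now yields

$$\lambda_{v\alpha\beta}\,|\mathbb E[\varphi F_0G_{\rm hi}]|\le5184\cdot2^{-m}e^{96c}q_v\,\mathbb E\Lambda(X).$$

Because $\sum_vq_v\le c\le e^c$, the total for each pair of loops is at most

$$5184\cdot2^{-m}e^{97c}\,\mathbb E\Lambda(X).\tag{11}$$

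**Combining the bounds.** We have $(144+5184)\cdot288<2^{21}$ and $K^4\le16B^4$. By (5), (10), (11) and the definition of $m$, the second and third terms together contribute at most

$$2^{25-m}B^4e^{(241+\ell)c}\,\bar D\ \le\ \Theta/8.$$

With (9), the right side of (8) sums to less than $\Theta/4$. This is a contradiction. ∎

### D. Proof of Theorem 2

In this proof, a *constant* depends only on $(k,c,B,q)$.

**Running time.** The number of calls to Screen and the size of each output are bounded by constants. So there is a constant $h$ such that every statistic computed by either algorithm involves at most $h$ variables. For each $y$, the algorithms compute a constant times $n^{m+1}$ statistics, each in one pass over the bursts. This gives the stated time.

**Concentration.** Let $\mathbb P$ be the law of a burst whose start is drawn uniformly from the observed start states. Theorem 1 holds for every start distribution, so it applies to $\mathbb P$.

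For a fixed event, its empirical frequency minus its probability under $\mathbb P$ is an average of bounded martingale differences. Apply the Azuma–Hoeffding inequality, with a union bound over all sets of at most $h$ variables and all their trajectories in a burst. A constant times $\zeta^{-2}\log(n/\delta)$ bursts then ensures the following with probability at least $1-\delta$: the empirical law of the trajectories of every such set is within $\zeta$ of its law under $\mathbb P$, in $\ell_1$ distance. Assume this event from now on.

Each value of $\omega_U$ or $X_\Pi(1)$ on which the algorithms condition has probability at least $p^{12h}$. If $\zeta\le p^{12h}/2$, every empirical conditional mean that they use has error at most $\theta=4\zeta p^{-12h}$. If the true conditional means of a target $\xi$ are bounded by $w$, it follows that

$$|\hat\Phi_\xi(U)-\Phi_\xi(U)|\le\theta(2w+\theta)+\zeta w^2.$$

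Take $\zeta$ to be a sufficiently small constant times $\eta^2$. The stated number of bursts suffices for this choice, and we may assume $K\theta\le\eta$. Suppose that $\rho=\rho(A)\ge\eta^2$ and $A'\supseteq A\cap N(y)$. Using (6) for $F$ and $w=1$ for $F_0$, we obtain

$$|\hat\Phi_F-\Phi_F|\le\kappa\rho^2/4,\qquad|\hat\Phi_{F_0}-\Phi_{F_0}|\le\kappa/4.\tag{12}$$

**Screening makes progress.** Let $y\in A\subseteq N^2(y)$ and $\rho=\rho(A)\ge\eta^2$. We claim that Screen$(A)$ meets $N^2(y)\setminus A$. Suppose that it does not, and consider the offset, loop and set $A'$ supplied by Theorem 1.

The $k^{24}+1$ runs produce pairwise disjoint sets $U$. At most $k^{24}$ variables lie within distance 24 of $y$. In some run, $U$ is therefore far throughout. Since $M$ avoids $N^2(y)$, every set $J$ supplied by Theorem 1 remains available in that run.

The functions $\Phi_F$ and $\Phi_{F_0}$ are nondecreasing in $U$. By Theorem 1 and (12), each of the $s$ rounds increases

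$$\Phi_F(U)/\rho^2+\Phi_{F_0}(U)$$

by at least $\kappa/2$. By (6), this quantity lies between $0$ and $(324k^2)^2+1$. That contradicts the choice of $s$ and proves the claim.

Since $|N^2(y)|\le k^2$, repeated use of the claim shows that the final collection $\mathcal T$ contains a set $A\subseteq N^2(y)$ with $\rho(A)<\eta^2$.

**The returned table.** By the definition of $a_1$, altering a parent outside $\Pi$ changes each logit of $y$ by at most $\eta$. This changes $P_y$ by at most $\eta$ in total variation, because the derivative of the softmax in a direction $u$ has $\ell_1$ norm at most $2\|u\|_\infty$.

The variable $y$ has at most $k-1$ parents. The true law of $E_y(1)$ given $X_\Pi(1)=x_\Pi$ is an average of $P_y(\cdot\mid x')$ over states $x'$ that agree with $x$ on $\Pi$. Hence, for every $x$,

$$\big\|\hat P(\cdot\mid x_\Pi)-P_y(\cdot\mid x)\big\|_{\rm TV}\le(k-1)\eta+K\theta\le k\eta.$$

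The three conclusions follow from this bound.

1. Altering a non-parent changes $\hat P$ by at most $2k\eta$, so no non-parent is kept.
2. A parent that is not kept has strength at most $4k\eta\le\varepsilon$.
3. Fixing the discarded variables to zero changes the true law by at most $4k^2\eta$. The returned table therefore has error at most $k\eta+4k^2\eta\le\varepsilon$ at every state. ∎
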